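\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,stmaryrd,float}
\floatstyle{boxed}
\restylefloat{table}

\newcommand{\sem}[1]{\llbracket{#1}\rrbracket}
\newcommand{\col}{\,{:}\,}
\newcommand{\RBB}{{\mathsf{RBB}}}
\newcommand{\QRBB}{{\mathsf{QRBB}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Support, Adequacy, and the Completeness of Reason-Based Belief}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  \noindent How much is needed to prove that the logic $\RBB$ of
  reason-based belief is complete? We give a short proof of the
  soundness and completeness theorem of \'Egr\'e, Marty, and Renne in
  which the only auxiliary result is Lindenbaum's Lemma. We retain
  their two copies of the canonical worlds, but an adequate reason now
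  stays within its copy, an inadequate one passes to the other, and
  only definable propositions are believed. The same argument gives
  strong completeness for every extension of $\RBB$ by axioms in its
  language, relative to the models validating those axioms. We also
  observe that the quantified version of $\RBB$, as originally
  axiomatized, is inconsistent if there are at least two reasons. For
  countable languages with infinitely many reasons, we prove a
  corrected axiomatization sound and complete.
\end{abstract}

\section{Introduction}

Why is the logic of reason-based belief complete? \'Egr\'e, Marty, and
Renne \cite{EMR} introduced this logic, called $\RBB$, in order to
analyze Gettier's examples \cite{Get63}. As in Justification Logic
\cite{Art08}, reasons are named in the language. One can say that a
reason \emph{supports} a formula, that a reason is \emph{adequate},
and that a formula is \emph{believed}. These three notions are
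interpreted by an accessibility relation, by the reflexivity of that
relation at the world of evaluation, and by a neighborhood function.
The main theorem of \cite{EMR}, Theorem~A.1, states that $\RBB$ derives
exactly the formulas valid under this
interpretation.\footnote{Statements and numbers are taken from the
  arXiv text bearing the title of \cite{EMR}. An earlier version,
  ``Knowledge, Justification, and Reason-Based Belief,'' uses the name
  $\RBB$ for a different system, which we do not consider.}

The only earlier proof we know of is the original one. It takes two
copies of every maximal consistent set and deletes the unwanted loops
from the canonical relations. Its neighborhoods are of two kinds: sets
defined by believed formulas, and certain undefinable sets generated
by reasons the agent accepts. The second kind makes it difficult to
show that beliefs are consistent. This takes a separate Consistency
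Lemma, followed by an argument that two such reasons always have a
common successor. The three remaining conditions on models are then
checked individually, each by a return to the proof theory.

Our first goal is to prove the theorem without these steps. We admit
no undefinable neighborhoods, so the neighborhood function no longer
depends on the relations, and both the Consistency Lemma and the
common-successor argument disappear. We record adequacy by the choice
of a copy, so every successor set is an intact copy of the complete
extensions of a theory, and the truth condition for support is an
instance of Lindenbaum's Lemma. The three remaining conditions then
follow together from the Truth Lemma. Our second goal is to see how far
this one construction reaches among the extensions of $\RBB$.

The ingredients have a history. The use of two copies for $\RBB$ is
due to \cite{EMR}, and our variant rests on the familiar fact that
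ordinary modal formulas cannot tell a loop from a cycle of length two.
Canonical relations are standard (see \cite[Ch.~4]{BRV}), and our
neighborhoods are those of the smallest canonical model of a classical
modal logic (see \cite[Ch.~9]{Che80}). What we add is the observation
that these suffice, and an arrangement in which support, adequacy, and
belief are verified independently. No result from these sources is
assumed.

In \S\ref{section:logic} we recall the axioms and the semantics. The
whole proof of the main theorem is in \S\ref{section:proof}. In
\S\ref{section:extensions} we explain why copies are needed and turn
to extensions. The corrected quantified theory, on which nothing else
depends, is treated in the appendix.

\section{Reasons, Beliefs, and Models}
\label{section:logic}

All definitions in this section are from \cite{EMR}.

\subsection{The Theory $\RBB$}

The language has a nonempty set $P$ of letters and a nonempty set $R$
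of reasons. These may be of any cardinality and may overlap. With
$p\in P$ and $r\in R$, the set $F$ of formulas is generated by
\[
\varphi ::= p \mid \lnot\varphi \mid (\varphi\lor\varphi) \mid
(r\col\varphi) \mid r \mid B\varphi\enspace.
\]
The last three forms express support, adequacy, and belief. We
abbreviate $\land$, $\to$, $\leftrightarrow$, and $\bot$ as usual and
give the colon narrow scope. Table~\ref{table:RBB} lists the axioms
and rules.

\begin{table}[ht]
  \begin{center}
    \textsc{Axiom Schemes}\\[.4em]
    \renewcommand{\arraystretch}{1.3}
    \begin{tabular}{cl}
      (CL) & Classical tautologies\\
      (RK) & $r\col(\varphi\to\psi)\to(r\col\varphi\to r\col\psi)$\\
      (A) & $r\col\varphi\to(r\to\varphi)$\\
      (BRK) & $B(r\col(\varphi\to\psi))\to
               (B(r\col\varphi)\to B(r\col\psi))$\\
      (BA) & $B(r\col\varphi)\to(Br\to B\varphi)$\\
      (AS) & $B(r\col\varphi)\to(r\to r\col\varphi)$\\
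      (D) & $B\varphi\to\lnot B\lnot\varphi$
    \end{tabular}\\[1em]
    \textsc{Rules}\vspace{-.5em}
    \[
    \frac{\varphi\to\psi\quad\varphi}{\psi}\;\text{\footnotesize(MP)}
    \qquad
    \frac{\varphi}{r\col\varphi}\;\text{\footnotesize(RN)}
    \qquad
    \frac{\varphi\leftrightarrow\psi}{B\varphi\leftrightarrow B\psi}
    \;\text{\footnotesize(E)}
    \]
  \end{center}
  \caption{Axioms and rules of $\RBB$}
  \label{table:RBB}
\end{table}

\subsection{Semantics for $\RBB$}
\label{section:semantics}

A \emph{pre-model} $M$ has a nonempty set $W$ of worlds. It assigns to
each $w\in W$ a set $r(w)\subseteq W$ of successors for every
$r\in R$, a family $N(w)$ of subsets of $W$, and a set
$V(w)\subseteq P$, subject to one requirement:
\begin{description}
\item[(pr)] if $x\in P\cap R$, then $x\in V(w)$ iff $w\in x(w)$.
\end{description}
Write $\sem{\varphi}$ for the set of worlds where $\varphi$ is true.
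Negation and disjunction are classical, and:
\begin{itemize}
\item $w\in\sem{p}$ iff $p\in V(w)$;
\item $w\in\sem{r}$ iff $w\in r(w)$;
\item $w\in\sem{r\col\varphi}$ iff $r(w)\subseteq\sem{\varphi}$;
\item $w\in\sem{B\varphi}$ iff $\sem{\varphi}\in N(w)$.
\end{itemize}
A \emph{model} is a pre-model meeting the following conditions for all
$w\in W$, $r\in R$, $\varphi,\psi\in F$, and
$X\subseteq W$.\footnote{Our $\sem{r}$ is written $r^\circ$ in
  \cite{EMR}.}
\begin{description}
\item[(brk)] $\sem{r\col(\varphi\to\psi)},\sem{r\col\varphi}\in N(w)$
  implies $\sem{r\col\psi}\in N(w)$.
\item[(ba)] $\sem{r\col\varphi},\sem{r}\in N(w)$ implies
  $\sem{\varphi}\in N(w)$.
\item[(as)] $\sem{r\col\varphi}\in N(w)$ and $w\in r(w)$ imply
  $r(w)\subseteq\sem{\varphi}$.
\item[(d)] $X$ and $W-X$ are not both in $N(w)$.
\end{description}
We call $\varphi$ \emph{valid in $M$} if $\sem{\varphi}=W$, and we
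write $\models\varphi$ if $\varphi$ is valid in all models.

Notice that (brk), (ba), and (as) are precisely the truth conditions
at $w$ of (BRK), (BA), and (AS). A pre-model therefore meets these
three conditions iff all instances of the three schemes are valid in
it.

\section{A Simple Proof of Soundness and Completeness}
\label{section:proof}

\begin{theorem}[$\RBB$ Soundness and Completeness]
  \label{theorem:main}
  For all nonempty $P$ and $R$ and all $\varphi\in F$,
  \[
  \RBB\vdash\varphi\quad\text{iff}\quad\models\varphi\enspace.
  \]
\end{theorem}

\subsection{Soundness}
\label{section:soundness}

Fix a model. The Boolean clauses take care of (CL) and (MP). (RK) is
valid because
$\sem{\varphi\to\psi}\cap\sem{\varphi}\subseteq\sem{\psi}$, and (A)
because $w\in r(w)\subseteq\sem{\varphi}$ gives $w\in\sem{\varphi}$.
We have just dealt with (BRK), (BA), and (AS), and (D) is the case
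$X=\sem{\varphi}$ of (d). Finally, (RN) preserves validity in the model
because $r(w)\subseteq W$, and (E) does so because $\sem{B\varphi}$
depends only on $\sem{\varphi}$.

\subsection{Completeness}
\label{section:completeness}

Let $L$ be the set of theorems. By an \emph{$L$-theory} we mean a set
of formulas that includes $L$ and is closed under (MP), and hence under
tautological consequence. It is \emph{complete} if for each $\varphi$
it contains exactly one of $\varphi$ and $\lnot\varphi$. In that case
it contains a disjunction iff it contains one of the disjuncts. We
include the usual proof of the one lemma we need.

\begin{lemma}[Lindenbaum]
  \label{lemma:lindenbaum}
  An $L$-theory omitting $\theta$ extends to a complete $L$-theory
  omitting $\theta$.
\end{lemma}
\begin{proof}
  By Zorn's Lemma, extend it to an $L$-theory $\Gamma$ maximal among
  those omitting $\theta$. If $\varphi\notin\Gamma$, then
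  $\{\chi\mid(\varphi\to\chi)\in\Gamma\}$ is a strictly larger
  $L$-theory, so $(\varphi\to\theta)\in\Gamma$. Hence $\Gamma$ would
  contain $\theta$ if it contained neither $\varphi$ nor
  $\lnot\varphi$, as it would if it contained both.
\end{proof}

Suppose $\theta\notin L$. Let $W$ consist of the pairs $(\Gamma,i)$
with $\Gamma$ a complete $L$-theory and $i\in\{0,1\}$. For a formula
$\varphi$ and an $L$-theory $T$, put
\[
|\varphi|:=\{(\Gamma,i)\in W\mid\varphi\in\Gamma\}
\quad\text{and}\quad
W_i(T):=\{(\Gamma,j)\in W\mid T\subseteq\Gamma\text{ and }j=i\}\enspace.
\]
By Lemma~\ref{lemma:lindenbaum}, $W$ is nonempty, and for either value
of $i$ we have
\begin{equation*}\tag{Lin}\label{eq:Lin}
  W_i(T)\subseteq|\varphi|\quad\text{iff}\quad\varphi\in T\enspace.
\end{equation*}
Taking $T=L$ shows that $|\varphi|=W$ iff $\varphi\in L$.

Let $w=(\Gamma,i)$ be a world. The set
$\Gamma^r:=\{\varphi\mid r\col\varphi\in\Gamma\}$ is an $L$-theory: it
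includes $L$ by (RN) and is closed under (MP) by (RK). We define a
structure $M_L$ on $W$ by
\[
r(w):=
\begin{cases}
  W_i(\Gamma^r) & \text{if } r\in\Gamma,\\
  W_{1-i}(\Gamma^r) & \text{if } r\notin\Gamma,
\end{cases}
\qquad
N(w):=\{\,|\varphi|\;:\;B\varphi\in\Gamma\,\}\,,
\qquad
V(w):=\Gamma\cap P\enspace.
\]
It has the following three properties.
\begin{itemize}
\item \emph{Support\/}: $r(w)\subseteq|\varphi|$ iff
  $r\col\varphi\in\Gamma$.

  This is \eqref{eq:Lin} for $T=\Gamma^r$.

\item \emph{Adequacy\/}: $w\in r(w)$ iff $r\in\Gamma$.

  If $r\in\Gamma$, then $\Gamma^r\subseteq\Gamma$ by (A), so
  $w\in W_i(\Gamma^r)=r(w)$. If not, $r(w)$ lies in the other copy.

\item \emph{Belief\/}: $|\varphi|\in N(w)$ iff $B\varphi\in\Gamma$.

  If $|\varphi|=|\psi|$ with $B\psi\in\Gamma$, then
  $|\varphi\leftrightarrow\psi|=W$, so
  $(\varphi\leftrightarrow\psi)\in L$, and $B\varphi\in\Gamma$ by (E).
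  The converse holds by the definition of $N$.
\end{itemize}
Adequacy gives (pr), so $M_L$ is a pre-model. The three properties,
the definition of $V$, and the completeness of each $\Gamma$ say that
$|\cdot|$ obeys the very recursion that defines $\sem{\cdot}$. By
induction we obtain the \emph{Truth Lemma\/}:
$\sem{\varphi}=|\varphi|$ for all $\varphi$.

The formulas valid in $M_L$ are thus exactly the members of $L$. These
include all axioms, so (brk), (ba), and (as) hold by
\S\ref{section:semantics}. As for (d), any $X\in N(w)$ is of the form
$\sem{\varphi}$, and then $W-X=\sem{\lnot\varphi}\notin N(w)$ because
(D) is true at $w$. Hence $M_L$ is a model in which $\theta$ is not
valid, and Theorem~\ref{theorem:main} is proved.\qed

\section{Scope and Limits of the Construction}
\label{section:extensions}

\subsection{Is One Copy Enough?}

One might hope to simplify further by using each complete $L$-theory
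only once. No choice of relations and neighborhoods allows this.
Consider the model with two worlds, each the sole $r$-successor of the
other for every $r$, and with $N$ and $V$ everywhere empty. By
symmetry, the same complete $L$-theory $\Gamma$ is true at both worlds.
We have $\Gamma^r=\Gamma$, and $\Gamma$ contains $\lnot r$ and
$\lnot(r\col\bot)$. So in any model, a world satisfying $\Gamma$ has an
$r$-successor, different from itself, that also satisfies $\Gamma$.

\subsection{Additional Axioms and the Master Reason}

All we used about $L$ is that it contains the axioms of $\RBB$ and is
closed under its rules. We have therefore proved more than was stated.

\begin{corollary}[Strong Completeness]
  \label{corollary:strong}
  Let $S,\Sigma\subseteq F$, and let $L$ be the set of theorems of
  $\RBB$ with the members of $S$ as additional axioms. A formula
  $\theta$ follows from $L\cup\Sigma$ by (MP) iff, in every model
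  validating $S$, it is true at every world satisfying $\Sigma$.
\end{corollary}
\begin{proof}
  The argument of \S\ref{section:soundness} takes place in a single
  model, so every model validating $S$ validates $L$. This gives one
  direction. For the other, if the closure of $L\cup\Sigma$ under (MP)
  omits $\theta$, extend it to a complete $L$-theory $\Gamma$ omitting
  $\theta$. Then $M_L$ is a model validating $S$, and $(\Gamma,0)$
  satisfies $\Sigma$ but not $\theta$.
\end{proof}

This covers the two theories in \cite{EMR} with a ``master reason''
$\sigma\in R$. The theory $\RBB_\sigma$ adds the first three schemes
below, and $\RBB_\sigma^+$ adds all four. Their models are required to
meet the accompanying conditions.
\begin{center}
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{cll}
    (MA) & $\sigma\to(Br\to r)$ &
    $w\in\sigma(w)$ and $\sem{r}\in N(w)$ imply $w\in r(w)$\\
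    (MB) & $B\sigma$ & $\sem{\sigma}\in N(w)$\\
    (MR) & $B(r\col\varphi)\to(Br\to B(\sigma\col\varphi))$ &
    $\sem{r\col\varphi},\sem{r}\in N(w)$ implies
    $\sem{\sigma\col\varphi}\in N(w)$\\
    (MT) & $B\varphi\to B(\sigma\col\varphi)$ &
    $\sem{\varphi}\in N(w)$ implies $\sem{\sigma\col\varphi}\in N(w)$
  \end{tabular}
\end{center}
Each condition is once more the truth condition of its scheme. So
Corollary~\ref{corollary:strong} with $\Sigma=\emptyset$ gives
soundness and completeness for both theories, which is Theorem~A.2 of
\cite{EMR}.

\subsection{What About Quantifiers?}
\label{section:quantifiers}

The language $F^\forall$ of \cite{EMR} also has formulas $r=s$ and
$(\forall r)\varphi$, with members of $R$ serving both as names and as
variables. Call $\varphi[s/r]$ an \emph{instance} of
$(\forall r)\varphi$ when $s$ is free for $r$ in $\varphi$, that is,
when no free occurrence of $r$ in $\varphi$ lies in the scope of
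$(\forall s)$. An equation is true iff its two sides are the same
symbol, and a universal formula is true at a world iff all its
instances are. The theory $\QRBB$ includes the schemes
\begin{center}
  \renewcommand{\arraystretch}{1.3}
  \begin{tabular}{cl}
    (UI) & $\alpha\to\chi$, for $\chi$ an instance of the universal
           formula $\alpha$\\
    (EP) & $r=r$\\
    (EN) & $\lnot(r=s)$, for distinct symbols $r$ and $s$
  \end{tabular}
\end{center}
and the rule (Gen), which passes from $\varphi$ to
$(\forall r)\varphi$.

These principles are inconsistent if $R$ has distinct members $r$ and
$s$. From (EN) and (Gen) we obtain $(\forall r)\lnot(r=s)$, and then
(UI) gives $\lnot(s=s)$, contrary to (EP). Yet models exist, even under
the conditions for $\sigma$: take $W=\{w\}$, $r(w)=W$ for all $r$,
$N(w)=\{W\}$, and $V(w)=P$. Thus, for such $R$, the completeness
assertions in Theorems~A.5 and A.12 of \cite{EMR} hold trivially and
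the soundness assertions fail as stated. The propositional theories are
unaffected. In the appendix we keep the truth clauses, correct the
axiomatization, and show that our construction applies when $P$ is
countable and $R$ is countably infinite.

\section{Conclusion}

Why, then, is $\RBB$ complete? The formulas supported by a reason form
a theory, and Lindenbaum's Lemma represents that theory by a set of
worlds. Two copies of this set are available, and the choice between
them records whether the reason is adequate. Belief requires only the
rule (E). The axioms connecting belief with reasons play no part in
building the model, since the conditions that accompany them say just
that they are true. This last point depends on the semantics of
\cite{EMR}, in which those conditions range over formulas. Requiring
their analogs for arbitrary sets of worlds would raise a different
completeness question, which we have not addressed.

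\appendix
\section{Technical Results}

\subsection{The Theory $\QRBB^*$}

We now let the formulas in all schemes, rules, and conditions on models
range over $F^\forall$. Members of $P\cap R$ count as reasons for the
purposes of substitution. The theory $\QRBB^*$ consists of $\RBB$,
(UI), (EP), (EN), and the following two principles.
\begin{description}
\item[(BF)] The scheme
  $(\forall u)(t\col(\psi\to\varphi[u/r]))\to
  t\col(\psi\to(\forall r)\varphi)$, where $u$ does not occur in the
  consequent.

\item[(Gen$^*$)] The rule that infers $\psi\to(\forall r)\varphi$ from
  finitely many premises $\psi\to\varphi[s/r]$: one for each $s$ that
  occurs in the conclusion and is free for $r$ in $\varphi$, and one
  for some $s$ that does not occur in the conclusion.
\end{description}
(BF) is a form of the Barcan formula. Since $u$ is new, it occupies
exactly the places of the free occurrences of $r$ in $\varphi$. The
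instances of the antecedent of (BF) are therefore exactly the formulas
$t\col(\psi\to\chi)$ with $\chi$ an instance of $(\forall r)\varphi$.

(Gen$^*$) adapts Levesque's generalization rule for standard names
(see \cite{LL}). The treatment of witnesses below is the method of
Rasiowa and Sikorski \cite{RS50}, in the form used for modal logics
with the Barcan formula (see \cite{Tho70} and
\cite[Ch.~14]{HC96}).\footnote{Tanaka \cite{Tan21} applies the
  Rasiowa--Sikorski method to neighborhood models with constant
  domains.}

\subsection{$\QRBB^*$ Soundness and Completeness}

\begin{theorem}[$\QRBB^*$ Soundness and Completeness]
  \label{theorem:quantified}
  If $P$ is countable and $R$ is countably infinite, then for all
  $\varphi\in F^\forall$,
  \[
  \QRBB^*\vdash\varphi\quad\text{iff}\quad\models\varphi\enspace.
  \]
\end{theorem}

We assume these restrictions on $P$ and $R$ from here on, and we write
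$L$ for the set of theorems of $\QRBB^*$.

\begin{lemma}[Symmetry]
  \label{lemma:symmetry}
  Let $S$ be either $L$ or the set of valid formulas, and let $\alpha$
  be universal. Then $S$ contains the premises of some application of
  (Gen$^*$) with conclusion $\psi\to\alpha$ iff it contains
  $\psi\to\chi$ for every instance $\chi$ of $\alpha$.
\end{lemma}
\begin{proof}
  Let a permutation $\pi$ of $R$ act on all occurrences of reasons,
  free and bound. It sends derivations to derivations. It also
  preserves validity. Indeed, given a model $M$, form $M'$ by giving
  $\pi r$ the successor sets of $r$ and resetting the valuation on
  $P\cap R$ as (pr) requires. By induction on length, $\pi\varphi$ has
  the same truth set in $M'$ as $\varphi$ has in $M$. So $M'$ is a
  model, and it refutes $\pi\varphi$ if $M$ refutes $\varphi$. The same
  holds for $\pi^{-1}$. In both cases, then, $S$ is closed under
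  permutations.

  Now suppose $S$ contains the premises, with
  $\alpha=(\forall r)\varphi$ and with $s$ the new symbol. If $s'$ is
  any other symbol absent from $\psi\to\alpha$, exchanging $s$ and $s'$
  turns $\psi\to\varphi[s/r]$ into $\psi\to\varphi[s'/r]$. This
  supplies all remaining instances. The converse needs only a new
  symbol, which exists because $R$ is infinite.
\end{proof}

Soundness follows. (Gen$^*$) preserves validity by
Lemma~\ref{lemma:symmetry}. If the antecedent of (BF) is true at $w$,
then every $t$-successor of $w$ satisfying $\psi$ satisfies all
instances of $(\forall r)\varphi$, so the consequent is true at $w$.
(UI), (EP), and (EN) are immediate from the truth clauses, and the rest
is \S\ref{section:soundness}.

For completeness, call an $L$-theory $T$ \emph{saturated} if, for all
$\psi$ and all universal $\alpha$, it contains $\psi\to\alpha$ whenever
it contains $\psi\to\chi$ for every instance $\chi$ of $\alpha$. For a
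complete $L$-theory, this just means that it contains each universal
formula all of whose instances it contains. We have two examples.
\begin{itemize}
\item $L$ is saturated, by Lemma~\ref{lemma:symmetry} and (Gen$^*$).

\item If $\Gamma$ is complete and saturated, then so far as saturation
  is concerned the same holds of $\Gamma^t$ for each $t\in R$.

  Suppose $t\col(\psi\to\chi)\in\Gamma$ for every instance $\chi$ of
  $\alpha$. These formulas are the instances of the antecedent of
  (BF), for a new $u$. So $\Gamma$ contains that antecedent, and hence
  $t\col(\psi\to\alpha)$. Thus $\Gamma^t$ is saturated.
\end{itemize}

\begin{lemma}[Witnesses]
  \label{lemma:witnesses}
  A saturated $L$-theory $T$ omitting $\theta$ extends to a complete
  saturated $L$-theory omitting $\theta$.
\end{lemma}
\begin{proof}
  Enumerate $F^\forall$ as $\varphi_0,\varphi_1,\dots$ and put
  $\delta_0:=\lnot\theta$. If $(\delta_n\to\varphi_n)\in T$, let
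  $\delta_{n+1}:=\delta_n$. Otherwise let
  $\delta_{n+1}:=\delta_n\land\lnot\chi$, where $\chi$ is chosen so
  that $(\delta_n\to\chi)\notin T$: it is an instance of $\varphi_n$
  provided by saturation if $\varphi_n$ is universal, and it is
  $\varphi_n$ itself if not. For either choice
  $(\varphi_n\to\chi)\in L$, so
  $(\delta_{n+1}\to\lnot\varphi_n)\in T$.

  By induction, $\lnot\delta_n\notin T$ for all $n$. Since each
  $\delta_{n+1}$ tautologically implies $\delta_n$, the set
  \[
  \Gamma:=\{\varphi\mid(\delta_n\to\varphi)\in T\text{ for some }n\}
  \]
  is an $L$-theory extending $T$ that contains exactly one of
  $\varphi_n$ and $\lnot\varphi_n$ for each $n$. It contains
  $\lnot\theta$, and it omits an instance of each universal formula it
  omits.
\end{proof}

We now carry out \S\ref{section:completeness} using only complete
\emph{saturated} $L$-theories to form $W$. By
Lemma~\ref{lemma:witnesses}, \eqref{eq:Lin} holds for saturated $T$.
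That is enough, since it was applied only to $L$ and to the theories
$\Gamma^r$. The Truth Lemma, by induction on length, has two more
cases: equations are handled by (EP) and (EN), and universal formulas
by (UI) and saturation. The final paragraph of
\S\ref{section:completeness} applies unchanged and proves
Theorem~\ref{theorem:quantified}.\qed

\end{document}
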